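# Dropout Training Beyond the Monte Carlo Rate Using Variance Reduction and Graduated Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning models are commonly trained on randomly perturbed data, and dropout is the standard example. Variance reduced methods lose their linear convergence on such problems: the best known complexity bounds contain a term of order $1/\varepsilon$. This paper shows that the term is avoidable for linear predictors with independent feature noise, and determines what replaces it. Two algorithms are proposed. Both minimize the exact dropout objective in time polynomial in the dimension. The first solves dropout logistic regression in time polylogarithmic in $1/\varepsilon$, and has complexity $\tilde O(\varepsilon^{-1/(2k+1)})$ for losses with $k$ Lipschitz derivatives. The second has complexity $\tilde O(\varepsilon^{-1/3})$ for every convex Lipschitz loss, including the hinge loss. We prove that these exponents are optimal when the loss is given by an oracle. For the hinge loss itself, polylogarithmic complexity would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, and an exponent below $1/4$ would beat the meet-in-the-middle algorithm for Subset Sum.

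## 1 Introduction

Fitting a linear predictor to randomly perturbed data leads to the problem

$$\min_{w\in\mathbb R^d}F(w)=h(w)+f(w),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i(w)=\mathbf E\,\ell_i(\langle\tilde x_i,w\rangle).\tag{1}$$

Here $h$ is a $\mu$-strongly convex regularizer, $\ell_i$ is a convex loss, and $\tilde x_i$ is a noisy copy of the example $x_i$. In dropout [1], each coordinate of $x_i$ is independently kept with probability $p$ and divided by $p$, or else set to zero. The loss $\log(1+e^{-y_iz})$ gives dropout logistic regression, and $\max\{0,1-y_iz\}$ gives the dropout support vector machine (SVM).

Without noise and with smooth losses, Problem (1) is an ordinary finite sum. SVRG [2] then converges linearly. Its accelerated versions [3, 4] need $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ steps, where $\kappa$ is the condition number.

With dropout, each $f_i$ is an average over $2^d$ masks. It has a closed form for the squared and exponential losses [5]. For the logistic and hinge losses, it has been replaced by upper bounds [5, 6], a quadratic expansion [7] or a Gaussian approximation [8], which change the minimizer. Indeed, computing the exact mean output of a logistic model on random binary inputs is #P-hard [9].

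Methods for the exact objective therefore sample masks. Multilevel Monte Carlo [10] gives unbiased solutions but keeps the Monte Carlo rate. Quasi-Monte Carlo augmentation [11] reaches $\varepsilon^{-1/2}$, with a factor exponential in the dimension of the perturbation. Treating the masks as a finite sum restores linear convergence [12], but a snapshot gradient then visits all of them.

The closest work is that of Bietti and Mairal [13], who introduced S-MISO for perturbed finite sums, and its continuations [14, 15]. To our knowledge, the best bound with polynomial dependence on $d$ is that of Kulunchakov and Mairal [15]:

$$O\Big((n+\sqrt{n\kappa})\log\frac1\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\Big)\tag{2}$$

steps, where $\sigma^2$ is the gradient variance caused by the perturbation. The last term is optimal if the noise is seen only through a stochastic gradient oracle. But the law of dropout is chosen by the learner. This leaves open whether dropout training really costs $1/\varepsilon$, and whether it can converge linearly.

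This paper answers both questions.

**Main Contributions.**

- We give an algorithm, SVRG-GQ, that solves dropout logistic regression in time $\tilde O(d(n\tau+\sqrt{n\tau\kappa}))$, which is polylogarithmic in $1/\varepsilon$. Here $\tau$ is the scale of the noise in the margins. For losses with $k$ Lipschitz derivatives, its dependence on the accuracy is $\varepsilon^{-1/(2k+1)}$ (Theorem 3.3).
- We show that the exponent $1/3$ needs no smoothness. A second algorithm attains it for every convex Lipschitz loss (Theorem 4.2).
- We prove query lower bounds that match both results in $n$ and $\varepsilon$, up to logarithms (Theorem 6.1). Under standard complexity assumptions, the dropout SVM admits no linearly convergent method, and the factor $\tau$ cannot be reduced to $\tau^{1-\gamma}$ (Theorems 6.2 and 6.3).

Section 2 fixes the setting. Sections 3 and 4 describe and analyze the two algorithms. Section 5 extends the first one, Section 6 states the lower bounds, and Section 7 lists what remains open. The lemmas and lower bounds are proved in the appendices.

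## 2 Setting and Definitions

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the essential supremum of a function. The minimizer of $F$ is $w_*$. A random point $w$ is *$\varepsilon$-accurate* if $\mathbf EF(w)-F(w_*)\le\varepsilon$. The symbol $\tilde O$ hides factors polylogarithmic in the parameters, including $1/\varepsilon$.

Upper bounds count operations on real numbers. Evaluating an elementary function, a loss or its derivative costs $O(1)$, as does drawing a random number. The function $h$ is closed, and the map $\mathrm{prox}_{\eta h}(u)=\arg\min_w\{h(w)+\|w-u\|^2/(2\eta)\}$ costs $O(d)$.

### 2.1 Feature Noise

We assume that $\tilde x_i$ has independent coordinates with known laws, that each coordinate takes at most two values, and that $\|\tilde x_i\|\le R$ always.

**Definition 1.** (Margin scale) Let $r_{ij}$ be the distance between the two values of $\tilde x_{ij}$, or zero if it is constant. A number $\tau\ge1$ is a margin scale if $\sum_jw_j^2r_{ij}^2\le4\tau^2$ for all $i$ and all $w\in\operatorname{dom}h$.

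By Hoeffding's inequality, the margin $z=\langle\tilde x_i,w\rangle$ then satisfies

$$\mathbf P(|z-\mathbf Ez|>t)\le2e^{-t^2/(2\tau^2)}.\tag{3}$$

For dropout on the ball $\|w\|\le B$, we may take $\tau=\max\{1,B\max_{i,j}|x_{ij}|/(2p)\}$.

### 2.2 $k$-regular Losses

**Definition 2.** ($k$-regular) A convex function $\ell:\mathbb R\to\mathbb R$ is $k$-regular with constant $L$ if $\ell^{(j)}$ exists and is $L(j-1)!$-Lipschitz for $j=1,\dots,k$.

Thus 1-regular means $L$-smooth. We put $\kappa=LR^2/\mu$.

The logistic loss is $k$-regular for every $k$, with $L=1/3$. Indeed, $\ell''(z)=1/(4\cosh^2(z/2))$ is analytic on $|\operatorname{Im}z|\le1$, where its modulus is at most $1/(4\cos^2\frac12)<1/3$. Cauchy's estimate gives $\|\ell^{(j+1)}\|_\infty\le(j-1)!/3$ on the real line.

## 3 Graduated Quadrature Algorithm with SVRG

In the inner loop of SVRG, one can use the same perturbation at the iterate and at the snapshot. Chen, Zhou and Zhang [16] do this for randomly smoothed objectives; see also streaming SVRG [17]. The variance of the difference then vanishes at the optimum, and only the snapshot gradient remains expensive.

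We compute most of that gradient exactly and sample a small remainder. The exact part uses characteristic functions, as in Davies [18]. Sampling only the remainder of an approximation is a classical device in numerical integration [19].

### 3.1 SVRG-GQ

Fix $k$, a resolution $N\ge1$ and a window $W\ge1$. Let $U_1,\dots,U_k$ be independent and uniform on $[-1/k,1/k]$, and define the cutoff

$$\chi(t)=\mathbf P(|t+U_1+\dots+U_k|\le2).$$

It equals 1 on $[-1,1]$ and vanishes outside $[-3,3]$. For an example $i$ and a point $w$, let $\bar z=\mathbf E\langle\tilde x_i,w\rangle$ and

$$\psi(t)=\chi(t)\,[\ell_i'(\bar z+Wt)-\ell_i'(\bar z)],\qquad t\in[-\pi,\pi].$$

Extend $\psi$ with period $2\pi$. Let $P$ be its trigonometric interpolant of degree $N$ at $2N+1$ equally spaced nodes, and put $Q(z)=\ell_i'(\bar z)+P((z-\bar z)/W)$.

Draw independent copies $\tilde x^{1},\dots,\tilde x^{N}$ of $\tilde x_i$. Our estimate of $\nabla f_i(w)$ is

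$$g_i(w)=\mathbf E\big[Q(\langle\tilde x_i,w\rangle)\,\tilde x_i\big]+\frac1N\sum_{a=1}^N(\ell_i'-Q)(\langle\tilde x^a,w\rangle)\,\tilde x^a.\tag{4}$$

**Lemma 3.1.** *Let $\ell_i$ be $k$-regular and $w\in\operatorname{dom}h$. The estimate (4) is unbiased and costs $O(N(d+k^2+\log2N))$ operations. For an absolute constant $C_0$,*

$$\mathbf E\|g_i(w)-\nabla f_i(w)\|^2\le V(N):=\frac{C_0L^2R^2}{N}\Big[\log^2(2N)\Big(\frac{2kW}{N}\Big)^{2k}+\tau^2e^{-W^2/(4\tau^2)}\Big].$$

Algorithm 1 starts with a coarse resolution and refines it as the target error shrinks. Its inner step uses the momentum of Zhou, Shang and Cheng [4], which simplifies that of Allen-Zhu [3].

> **Algorithm 1: SVRG-GQ (SVRG with Graduated Quadrature)**
>
> **Input:** $w_0\in\operatorname{dom}h$, a bound $\Delta\ge F(w_0)-F(w_*)$, a target $\varepsilon<\Delta$, and $k$.
>
> Set $K=L^2R^2/(\mu\varepsilon)$, $W=2\tau\sqrt{\log(8C_0K\tau^2+e)}$ and $M=\lceil\log_2(\Delta/\varepsilon)\rceil$. For $m=1,\dots,M$:
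>
> 1. Set $\varepsilon_m=2^{-m}\Delta$. Let $N_m$ be the least $N$ with $V(N)\le n\mu\varepsilon_m/2$.
> 2. Set $T=nN_m$, $\theta=\min\{1/2,\sqrt{T/\kappa}\}$, $\eta=1/(3LR^2\theta)$, $S=\lceil16/\theta\rceil$ and $u=\tilde w=w_{m-1}$.
> 3. Repeat $S$ times:
>    - Compute $\tilde g=\frac1n\sum_ig_i(\tilde w)$ at resolution $N_m$, with independent samples.
>    - Perform $T$ inner steps. In each, draw $i$ uniformly and a fresh $\tilde x_i$, and set
> $$y=\theta u+(1-\theta)\tilde w,\qquad v=[\ell_i'(\langle\tilde x_i,y\rangle)-\ell_i'(\langle\tilde x_i,\tilde w\rangle)]\,\tilde x_i+\tilde g,\qquad u\leftarrow\mathrm{prox}_{\eta h}(u-\eta v).$$
>    - Set $\tilde w\leftarrow\theta\bar u+(1-\theta)\tilde w$, where $\bar u$ averages the $T$ new values of $u$.
> 4. Let $w_m$ be the average of the $S$ new values of $\tilde w$.
>
> **Output:** $w_M$.

### 3.2 Convergence and Complexity Analyses

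The next lemma shows that the momentum does not amplify the snapshot error.

**Lemma 3.2.** *Suppose that every snapshot of stage $m$ satisfies $\mathbf E\|\tilde g-\nabla f(\tilde w)\|^2\le\bar V$. Then*

$$\mathbf EF(w_m)-F(w_*)\le\tfrac14\,[\mathbf EF(w_{m-1})-F(w_*)]+\bar V/\mu.$$

As a result, Problem (1) costs no more than an ordinary finite sum with $A$ terms, for the following values of $A$.

**Theorem 3.3.** *Algorithm 1 returns an $\varepsilon$-accurate point in time $\tilde O(d(A+\sqrt{A\kappa}))$ in both of these cases.*

*(a) The losses are $k$-regular for a fixed $k$, and*

$$A=n+n^{\frac{2k}{2k+1}}\Big(\frac{L^2R^2\tau^{2k}}{\mu\varepsilon}\Big)^{\frac1{2k+1}}.$$

*(b) The losses are $k$-regular for all $k$ with the same $L$, the algorithm uses $k=\lceil\log_4(16C_0K+4)\rceil$, and $A=n\tau$.*

*Proof.* Every snapshot lies in $\operatorname{dom}h$, by convexity. Given the snapshot, the $g_i$ are independent and unbiased. So Lemma 3.2 applies with $\bar V=V(N_m)/n\le\mu\varepsilon_m/2$. By induction,

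$$\mathbf EF(w_m)-F(w_*)\le\varepsilon_{m-1}/4+\varepsilon_m/2=\varepsilon_m,$$

and $\varepsilon_M\le\varepsilon$.

Stage $m$ has $S=O(1+\sqrt{\kappa/T})$ rounds, each of cost $\tilde O(dT)$. It therefore costs $\tilde O(d(T+\sqrt{T\kappa}))$ with $T=nN_m$, and it remains to show that $nN_m=\tilde O(A)$.

By the choice of $W$, the second term of $V(N)$ is at most $\mu\varepsilon/8$. Since $\varepsilon_m>\varepsilon/2$, the condition in Step 1 holds whenever

$$C_0K\,\frac{\log^2(2N)}N\Big(\frac{2kW}N\Big)^{2k}\le\frac n8.$$

In case (a), this holds for some $N=\tilde O(1+(K\tau^{2k}/n)^{1/(2k+1)})$. In case (b), take $N=\lceil4kW\rceil=\tilde O(\tau)$. The left side is then at most $2C_0K4^{-k}\le1/8$. ∎

**Remark 3.4.** Consider the logistic loss with $h(w)=\frac\mu2\|w\|^2$. Since $F(w_*)\le F(0)=\log2$, restricting $h$ to the ball of radius $B=\sqrt{2\log2/\mu}$ does not change the minimizer. Then $\tau=\max\{1,RB\}=O(1+\sqrt\kappa)$ is a margin scale. Hence $\ell_2$-regularized dropout logistic regression is solvable in time polynomial in $n$, $d$, $\kappa$ and $\log(1/\varepsilon)$, with no further assumption.

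## 4 Stratified Particle Algorithm with Cutting Planes

In this section $h(w)=\frac\mu2\|w\|^2$, and the losses are only convex and $G$-Lipschitz. We redefine $K=G^2R^2/(\mu\varepsilon)$, which is the order of the number of steps needed by stochastic subgradient descent. We assume $K\ge1$, since otherwise $w=0$ is $\varepsilon$-accurate.

The estimate (4) no longer helps, because much of the law of the margin may lie near a jump of $\ell_i'$. We use the monotonicity of $\ell_i'$ instead. Novak [20] showed that adaptive random quadrature integrates a monotone function of one uniform variable with error $N^{-3/2}$. We need this rate for a sum of $d$ independent variables, whose distribution function is itself hard to compute.

First replace $\ell_i$ by $\bar\ell_i(z)=\delta^{-1}\int_0^\delta\ell_i(z+t)\,dt$, with $\delta=\varepsilon/(4G)$. The new objective $\bar F$ satisfies $|\bar F-F|\le\varepsilon/8$. The derivative

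$$\bar\ell_i'(z)=[\ell_i(z+\delta)-\ell_i(z)]/\delta$$

is nondecreasing, bounded by $G$ and $2G/\delta$-Lipschitz. The minimizer of $\bar F$ lies in the centered ball $\mathcal B$ of radius $B=GR/\mu$, and $\bar F$ is $2GR$-Lipschitz on $\mathcal B$.

**Lemma 4.1.** *For every $w\in\mathcal B$ and $N\ge1$, one can compute in time $\tilde O(nd^3N)$ an unbiased estimate $g(w)$ of $\nabla\bar F(w)$ with*

$$\mathbf E\|g(w)-\nabla\bar F(w)\|^2\le\frac{5dG^2R^2}{nN^3}.$$

The estimate makes two passes over the coordinates (Appendix C). A backward pass approximates conditional expectations by monotone step functions, as in approximate knapsack counting [21]. This pass alone gives squared error of order $N^{-2}$. A forward pass then propagates $O(N)$ weighted particles, in the spirit of array-based simulation of Markov chains [22]. It resamples them within strata defined by the backward pass, which gives $N^{-3}$.

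> **Algorithm 2: CP-SP (Cutting Planes with Stratified Particles)**
>
> Set $I=\lceil2d(d+1)\log(32K)\rceil+1$, $J=\lceil\log_2(32KI)\rceil$ and $N=\lceil(5I(J+1)dK/n)^{1/3}\rceil$.
>
> 1. Run $I$ central-cut ellipsoid steps, starting from $\mathcal B$. At a center $c\notin\mathcal B$, keep $\{u:\langle c,u-c\rangle\le0\}$. At a center $c\in\mathcal B$, record $c$ and keep $\{u:\langle g(c),u-c\rangle\le0\}$. If $g(c)=0$, use any central cut.
> 2. Let $a$ be the first recorded center. For each later recorded center $b$:
>    - Set $a'=a$ and $b'=b$.
>    - Repeat $J$ times: let $c=(a'+b')/2$, and set $b'=c$ if $\langle g(c),b-a\rangle\ge0$ and $a'=c$ otherwise.
>    - Set $a\leftarrow a'$.
>
> **Output:** $a$.

Step 2 selects a good point without function values. Sidford and Zhang [23] use line searches for the same purpose.

**Theorem 4.2.** *For convex $G$-Lipschitz losses, Algorithm 2 returns an $\varepsilon$-accurate point in time*

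$$\tilde O\Big(d^5n+d^6n^{2/3}\Big(\frac{G^2R^2}{\mu\varepsilon}\Big)^{1/3}\Big).$$

*Proof.* Write $e=g(c)-\nabla\bar F(c)$ for the error of a call at $c$. If $\langle g(c),u-c\rangle\ge0$, strong convexity gives

$$\bar F(c)\le\bar F(u)+\|e\|\|u-c\|-\frac\mu2\|u-c\|^2\le\bar F(u)+\frac{\|e\|^2}{2\mu}.\tag{5}$$

Let $\bar w$ minimize $\bar F$, and let $\alpha=1/(32K)$. An ellipsoid step costs $O(d^2)$ and multiplies the volume by at most $e^{-1/(2(d+1))}$ [24]. The final volume is thus less than that of $(1-\alpha)\bar w+\alpha\mathcal B$.

Hence some point $u$ of this set is cut off. Since $u\in\mathcal B$, this happens at a recorded center. We have $\bar F(u)\le\bar F(\bar w)+4\alpha GRB=\bar F(\bar w)+\varepsilon/8$. By (5), that center has value at most $\bar F(\bar w)+\varepsilon/8+\|e\|^2/(2\mu)$.

Now consider the end of one bisection in Step 2. Either $a'=a$, or (5) applies with $(c,u)=(a',a)$. Either $b'=b$, or (5) applies with $(c,u)=(b',b)$. Moreover,

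$$|\bar F(a')-\bar F(b')|\le4GRB\,2^{-J}\le\varepsilon/(8I).$$

So $\bar F(a')$ exceeds $\min\{\bar F(a),\bar F(b)\}$ by at most $\varepsilon/(8I)$ plus the sum of $\|e\|^2/(2\mu)$ over the calls of this bisection. Altogether, the output satisfies

$$\bar F(a)-\bar F(\bar w)\le\frac\varepsilon4+\frac1{2\mu}\sum_{\text{all calls}}\|e\|^2.$$

There are at most $I(J+1)$ calls. By Lemma 4.1 and the choice of $N$, the last term has expectation at most $\varepsilon/2$. Passing from $\bar F$ to $F$ adds at most $\varepsilon/4$. The time bound follows from $I(J+1)=\tilde O(d^2)$ and $N=\tilde O(1+d(K/n)^{1/3})$. ∎

## 5 Extensions

**Other Perturbations:** Section 3 uses two-valued coordinates only to evaluate $\mathbf Ee^{\mathrm it\tilde x_{ij}}$ and $\mathbf E\,\tilde x_{ij}e^{\mathrm it\tilde x_{ij}}$ and to sample $\tilde x_{ij}$. Theorem 3.3 therefore holds for any bounded independent noise for which these operations cost $O(1)$, with $r_{ij}$ the length of the range. Uniform additive noise is an example. A finite list of equally likely crops or flips, followed by dropout, is covered by enlarging $n$.

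**Several Outputs:** Let $w$ be a $q\times d$ matrix with $q$ fixed, and let $\tau$ be a margin scale for each row. Let $\ell_i:\mathbb R^q\to\mathbb R$ be convex and $L$-smooth, with $\|\partial_a^j\partial_b\ell_i\|_\infty\le L(j-1)!$ for all $a,b$ and $1\le j\le k$. Use the product cutoff, interpolate each $\partial_b\ell_i$ on the tensor grid, and draw $N^q$ samples.

The tensor interpolation error is a sum of $q$ one-dimensional errors, each followed by at most $q-1$ interpolation operators. The proof of Lemma 3.1 thus gives cost $\tilde O(dN^q)$, with $N^{-q}$ and $\log^{2q}(2N)$ in place of $N^{-1}$ and $\log^2(2N)$, and with constants depending on $q$. Theorem 3.3(b) then holds with $A=n\tau^q$.

This covers multinomial logistic regression with $L=1/2$. Along a coordinate axis, each softmax probability is a shifted or reflected sigmoid times a constant in $[0,1]$.

## 6 Lower Bounds

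In the first bound, the algorithm knows the data, the noise law and $h$, and has unlimited computation. It learns about the losses through queries. A query $(i,z)$ returns the value and all existing derivatives of $\ell_i$ at $z$. Both of our algorithms work in this model.

**Theorem 6.1.** *For each $k\ge1$ there is $c_k>0$ such that the following holds for all $n$ and all $\varepsilon\le c_k/n$. There are a data set and a regularizer, with dropout probability $1/2$, $d=O(\log(1/\varepsilon))$, $\mu=1$ and $R,\tau\le3$, on which every randomized algorithm that is $\varepsilon$-accurate for all $k$-regular losses with $L=2$ makes at least*

$$c_k\,n^{\frac{2k}{2k+1}}\,\varepsilon^{-\frac1{2k+1}}$$

*queries in the worst case. The bound with $k=1$ also holds in the setting of Section 4, with $G=O(1)$.*

On these instances, Theorems 3.3(a) and 4.2 are optimal up to logarithmic factors. The next two results concern explicit losses, and randomized Turing machines with rational input.

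**Theorem 6.2.** *Suppose that the dropout SVM, with $p=1/2$ and $h=\frac\mu2\|w\|^2$, can be solved to accuracy $\varepsilon$ in time $\varepsilon^{-c}$ times a polynomial in the input length, $R$, $1/\mu$ and $\log(1/\varepsilon)$. Then Subset Sum with $s$ items can be solved with bounded error in time $4^{cs}$ times a polynomial in its input length.*

Thus $c=0$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$. Any $c<1/4$ would improve the exponent in the $2^{s/2}$ algorithm of Horowitz and Sahni [25].

**Theorem 6.3.** *Assume the randomized Strong Exponential Time Hypothesis (SETH), and let $0<\gamma<1$. Problem (1) with the logistic loss cannot be solved in time $\tau^{1-\gamma}$ times a polynomial in the input length, $\kappa$ and $\log(\Delta/\varepsilon)$. This holds even if $n=1$ and $h$ is $\frac12\|w\|^2$ restricted to a segment.*

## 7 Discussion

For linear predictors with independent feature noise, the term $1/\varepsilon$ in (2) comes from sampling and is not inherent in the problem. The true dependence on the accuracy is set by the regularity of the loss. It is $\varepsilon^{-1/3}$ for convex Lipschitz losses, $\varepsilon^{-1/(2k+1)}$ for $k$-regular losses, and polylogarithmic for the logistic loss. These results are theoretical, and we report no experiments.

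Several questions remain open:

- What is the exponent for the hinge loss itself? Our upper bound is $1/3$ and our conditional lower bound is $1/4$.
- Algorithm 2 has a large polynomial factor in $d$. Can its rate be reached with nearly linear dependence on $d$?
- Can the Monte Carlo rate be improved for strongly correlated augmentations, or when the number of classes grows?

## References

[1] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.

[2] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[3] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[4] K. Zhou, F. Shang, J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. *ICML*, 2018.

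[5] L. van der Maaten, M. Chen, S. Tyree, K. Weinberger. Learning with marginalized corrupted features. *ICML*, 2013.

[6] N. Chen, J. Zhu, J. Chen, B. Zhang. Dropout training for support vector machines. *AAAI*, 2014.

[7] S. Wager, S. Wang, P. Liang. Dropout training as adaptive regularization. *NIPS*, 2013.

[8] S. Wang, C. Manning. Fast dropout training. *ICML*, 2013.

[9] G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. *JAIR*, 2022.

[10] J. Blanchet, Y. Kang, J. L. Montiel Olea, V. A. Nguyen, X. Zhang. Dropout training is distributionally robust optimal. *JMLR*, 2023.

[11] Y. Lu, S. Y. Meng, C. De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.

[12] E. Shulgin. Understanding practical optimization in machine learning. arXiv:2610.35209, Appendix C.7, 2026.

[13] A. Bietti, J. Mairal. Stochastic optimization with variance reduction for infinite datasets with finite sum structure. *NIPS*, 2017.

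[14] S. Zheng, J. Kwok. Lightweight stochastic optimization for minimizing finite sums with infinite data. *ICML*, 2018.

[15] A. Kulunchakov, J. Mairal. Estimate sequences for stochastic composite optimization: variance reduction, acceleration, and robustness to noise. *JMLR*, 2020.

[16] L. Chen, S. Zhou, Z. Zhang. Stochastic variance reduction gradient for a non-convex problem using graduated optimization. arXiv:1707.02727, 2017.

[17] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[18] R. B. Davies. Numerical inversion of a characteristic function. *Biometrika*, 1973.

[19] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *J. Complexity*, 2015.

[20] E. Novak. Quadrature formulas for monotone functions. *Proc. AMS*, 1992.

[21] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, E. Vigoda. An FPTAS for #Knapsack and related counting problems. *FOCS*, 2011.

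[22] P. L'Ecuyer, C. Lécot, B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 2008.

[23] A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. *NeurIPS*, 2023.

[24] R. Bland, D. Goldfarb, M. Todd. The ellipsoid method: a survey. *Operations Research*, 1981.

[25] E. Horowitz, S. Sahni. Computing partitions with applications to the knapsack problem. *J. ACM*, 1974.

[26] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[27] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *SODA*, 2019.

## A Proof of Lemma 3.1

Let $z=\langle\tilde x_i,w\rangle$. The expectations of the two terms of (4) add up to $\mathbf E[\ell_i'(z)\tilde x_i]=\nabla f_i(w)$, so the estimate is unbiased.

*Cost.* One value of $\chi$ costs $O(k^2)$, by the Irwin–Hall formula. The coefficients of $P$ come from a fast Fourier transform. For each frequency $\omega\in\{-N,\dots,N\}/W$, independence gives

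$$\mathbf E[\tilde x_{ij}e^{\mathrm i\omega z}]=\mathbf E[\tilde x_{ij}e^{\mathrm i\omega w_j\tilde x_{ij}}]\prod_{l\ne j}\mathbf Ee^{\mathrm i\omega w_l\tilde x_{il}}.$$

Prefix and suffix products give these $d$ numbers in $O(d)$ operations. So the first term of (4) costs $O(dN)$.

The second term needs $P$ at $N$ points $t$. Since $e^{\mathrm iNt}P(t)$ is a polynomial of degree $2N$ in $e^{\mathrm it}$, this is a multipoint polynomial evaluation. The standard remainder tree does it with $O(\log2N)$ levels of fast Fourier transforms, each level costing $O(N\log2N)$. The transform term $N\log2N$ in the statement is thus incurred once per level, and the total cost is $O(N(d+k^2+\log^22N))$. Only the resulting bound $\tilde O(N(d+k^2))$ is used in this paper.

*Approximation.* Each differentiation of $\chi$ turns one convolution with a uniform density into the operator $\phi\mapsto\frac k2[\phi(\cdot+\frac1k)-\phi(\cdot-\frac1k)]$. Hence $\|\chi^{(j)}\|_\infty\le k^j$ for $0\le j\le k$.

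Let $v(t)=\ell_i'(\bar z+Wt)-\ell_i'(\bar z)$. On $[-3,3]$ we have $|v|\le3LW$, and $|v^{(j)}|\le L(kW)^j$ for $1\le j\le k$. Since $W\ge1$, the Leibniz rule gives

$$\|\psi^{(k)}\|_\infty\le3L(2kW)^k.$$

This also holds for the periodic extension, because $\psi$ vanishes near $\pm\pi$.

We use two classical facts [26]:

- A periodic function with Lipschitz $(k-1)$-st derivative is uniformly within $\frac\pi2\|\psi^{(k)}\|_\infty(N+1)^{-k}$ of a trigonometric polynomial of degree $N$ (Favard's inequality).
- Interpolation at $2N+1$ equally spaced nodes has norm $O(\log2N)$ in the uniform norm.

Together they give, for an absolute constant $C$,

$$\|\psi-P\|_\infty\le E:=CL\log(2N)\,(2kW/N)^k.$$

*Variance.* If $|z-\bar z|\le W$, then $|\ell_i'(z)-Q(z)|\le E$. Otherwise,

$$|\ell_i'(z)-Q(z)|\le L|z-\bar z|+3LW+E\le4L|z-\bar z|+E.$$

By (3), $\mathbf E(z-\bar z)^4\le16\tau^4$. The Cauchy–Schwarz inequality and (3) now give

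$$\mathbf E(\ell_i'(z)-Q(z))^2\le2E^2+128\sqrt2\,L^2\tau^2e^{-W^2/(4\tau^2)}.$$

The variance of (4) is at most $R^2/N$ times this quantity. ∎

## B Proof of Lemma 3.2

Write $\Lambda=LR^2$ and $\Phi=F-F(w_*)$. Consider one inner step and condition on the past. This fixes $u$, $y$, $\tilde w$ and $e=\tilde g-\nabla f(\tilde w)$. Let $u^+$ be the new value of $u$, and put

$$y^+=\theta u^++(1-\theta)\tilde w,\qquad D=f(\tilde w)-f(y)-\langle\nabla f(y),\tilde w-y\rangle\ge0.$$

We have $v=\nabla f(y)+e+\zeta$ with $\mathbf E\zeta=0$. Each sampled function $\phi(w)=\ell_i(\langle\tilde x_i,w\rangle)$ is convex and $\Lambda$-smooth, so

$$\|\nabla\phi(y)-\nabla\phi(\tilde w)\|^2\le2\Lambda[\phi(\tilde w)-\phi(y)-\langle\nabla\phi(y),\tilde w-y\rangle].$$

Taking expectations gives $\mathbf E\|\zeta\|^2\le2\Lambda D$.

Note that $y^+-y=\theta(u^+-u)$ and $y+\theta(w_*-u)=\theta w_*+(1-\theta)\tilde w$. Smoothness and convexity of $f$ therefore give

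$$f(y^+)\le\theta f(w_*)+(1-\theta)(f(\tilde w)-D)+\theta\langle\nabla f(y),u^+-w_*\rangle+\frac{\Lambda\theta^2}2\|u^+-u\|^2.$$

We bound the inner product by writing $\nabla f(y)=v-e-\zeta$. Optimality of the proximal step and strong convexity of $h$ give

$$\langle v,u^+-w_*\rangle\le h(w_*)-h(u^+)+\frac{\|u-w_*\|^2-\|u^+-w_*\|^2-\|u^+-u\|^2}{2\eta}-\frac\mu2\|u^+-w_*\|^2.$$

Young's inequality gives

$$-\langle e,u^+-w_*\rangle\le\frac{\|e\|^2}\mu+\frac\mu4\|u^+-w_*\|^2$$

and

$$-\theta\,\mathbf E\langle\zeta,u^+-w_*\rangle=-\theta\,\mathbf E\langle\zeta,u^+-u\rangle\le\frac D2+\Lambda\theta^2\,\mathbf E\|u^+-u\|^2.$$

Combine these bounds with $h(y^+)\le\theta h(u^+)+(1-\theta)h(\tilde w)$. The coefficient of $D$ is nonpositive because $\theta\le1/2$. The terms in $\|u^+-u\|^2$ cancel because $\theta/(2\eta)=3\Lambda\theta^2/2$. We obtain

$$\mathbf E\Phi(y^+)\le(1-\theta)\Phi(\tilde w)+\frac{3\Lambda\theta^2}2\big(\|u-w_*\|^2-\mathbf E\|u^+-w_*\|^2\big)+\frac{\theta\|e\|^2}\mu.$$

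The next snapshot is the average of the $T$ points $y^+$. Average the last inequality over a round, use convexity of $\Phi$, and sum over the $S$ rounds. The distances telescope, because $u$ is carried from one round to the next. If $\tilde w_1,\dots,\tilde w_S$ are the new snapshots, then

$$\theta\sum_{r=1}^S\mathbf E\Phi(\tilde w_r)\le\mathbf E\Phi(w_{m-1})+\frac{3\Lambda\theta^2}{2T}\mathbf E\|w_{m-1}-w_*\|^2+\frac{S\theta\bar V}\mu.$$

Since $\|w_{m-1}-w_*\|^2\le2\Phi(w_{m-1})/\mu$ and $\kappa\theta^2\le T$, the first two terms on the right total at most $4\mathbf E\Phi(w_{m-1})$. Divide by $\theta S\ge16$ and use convexity once more. ∎

## C Proof of Lemma 4.1

Fix $i$. Every margin lies in $[-RB,RB]$. Let $\varphi$ equal $\bar\ell_i'$ on this interval, and extend it continuously by constants. Let $Z_1,\dots,Z_d$ be independent, each with at most two values. We first estimate $\mathbf E\varphi(Z_1+\dots+Z_d)$ without bias, with variance at most $5dG^2/N^3$, in time $\tilde O(d^2N)$.

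Define

$$H_t(a)=\mathbf E\varphi(a+Z_{t+1}+\dots+Z_d),\qquad0\le t\le d.$$

These functions are nondecreasing and bounded by $G$. They satisfy $H_d=\varphi$ and $H_{t-1}(a)=\mathbf EH_t(a+Z_t)$.

*Backward pass.* Let $\rho=G/((d+1)N)$. For each multiple of $\rho/2$ in the range of $\varphi$, find by bisection a point where $\varphi$ is within $\rho/4$ of that level. Each search takes $O(\log(2KdN))$ steps, since $\varphi$ is $2G/\delta$-Lipschitz and $RB/\delta=4K$.

Sort these points together with $\pm RB$. Between consecutive points, $\varphi$ increases by at most $\rho$. This gives a nondecreasing step function $\hat H_d$ with $O(dN)$ pieces that is within $\rho$ of $H_d$ at every point. Then set

$$\hat H_{t-1}(a)=\rho\,\big\lfloor\rho^{-1}\mathbf E\hat H_t(a+Z_t)\big\rfloor.$$

Each step adds at most $\rho$ to the error, so $|\hat H_t-H_t|\le G/N$ everywhere, for all $t$. Each new function is nondecreasing, and its values are multiples of $\rho$ in $[-2G,G]$. It therefore has $O(dN)$ pieces, and it is computed by merging two sorted lists. The pass costs $\tilde O(d^2N)$.

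*Forward pass.* Let $\nu_0$ be the unit mass at 0. For $t=1,\dots,d$, form a finitely supported probability measure $\nu_t$ as follows.

1. Convolve $\nu_{t-1}$ with the law of $Z_t$.
2. Group the atoms $a$ by the integer $\lfloor N\hat H_t(a)/G\rfloor$. There are at most $3N+1$ groups, and $H_t$ varies by at most $3G/N$ within each.
3. Make each atom of mass above $1/N$ a cell of its own. Within each group, pack the other atoms into cells, closing a cell as soon as its mass reaches $1/N$. These cells have mass at most $2/N$.
4. Independently in each cell, choose one atom with probability proportional to its mass, and move the whole mass of the cell to it.

Each group has at most one cell of mass below $1/N$, so $\nu_t$ has at most $4N+1$ atoms. The pass costs $\tilde O(dN)$. Its output is $\int\varphi\,d\nu_d$.

Let $Y_t=\int H_t\,d\nu_t$. Then $Y_0$ is the desired expectation and $Y_d$ is the output. After Step 1, the integral of $H_t$ equals $Y_{t-1}$, and Step 4 preserves it in expectation. So $(Y_t)$ is a martingale.

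Cells with one atom contribute no variance. If the other cells have masses $m_c$, then

$$\operatorname{Var}(Y_t\mid\nu_0,\dots,\nu_{t-1})\le\sum_cm_c^2\cdot\frac14\Big(\frac{3G}N\Big)^2\le\frac2N\cdot\frac{9G^2}{4N^2}\le\frac{5G^2}{N^3}.$$

Summing over $t$ proves the scalar claim.

*The gradient.* With $z=\langle\tilde x_i,w\rangle$, we have

$$\mathbf E[\tilde x_{ij}\varphi(z)]=\sum_c\mathbf P(\tilde x_{ij}=c)\,c\;\mathbf E[\varphi(z)\mid\tilde x_{ij}=c].$$

Each conditional expectation has the form above, with $Z_j$ constant. Estimate these at most $2d$ numbers by independent runs. The resulting vector has variance at most

$$\sum_j\mathbf E\tilde x_{ij}^2\cdot\frac{5dG^2}{N^3}\le\frac{5dG^2R^2}{N^3}.$$

Finally, average independent estimates over $i$ and add $\mu w$. ∎

## D Proof of Theorem 6.1

We use bumps with random signs, as in lower bounds for integration [19]. The data are chosen so that the margins at the minimizer fall on the bumps.

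*The base problem.* Let $N=2^d$, with $d\ge1$ chosen below. All examples equal the vector $x$ with $x_j=(2^j-1)^{-1/2}$. A mask $\xi\in\{0,1\}^d$ produces $x^\xi=(2\xi_jx_j)_j$. Since $\|x\|^2<2$, we may take $R=3$. Let $h=\frac12\|w\|^2$ on the ball of radius 2, so that $\tau=2$ is a margin scale.

Put $w_j^\circ=x_j/(1+x_j^2)$ and $y=1+\langle x,w^\circ\rangle$. For the loss $\ell^\circ(z)=\frac12(z-y)^2$, the objective is

$$F^\circ(w)=\tfrac12(\langle x,w\rangle-y)^2+\tfrac12\sum_j(1+x_j^2)w_j^2.$$

Its gradient vanishes at $w^\circ$, and $\|w^\circ\|<1$. Its Hessian $H$ satisfies $I\preceq H\preceq4I$. Since $x_jw_j^\circ=2^{-j}$, the margins $z_\xi=\langle x^\xi,w^\circ\rangle$ form a grid of $N$ points in $[0,2)$ with spacing $2/N$.

*The random losses.* Fix a smooth function $\vartheta$ with compact support in $(-1,1)$ and $\vartheta(t)=t$ on $[-\frac12,\frac12]$. Choose $0<a\le1/20$ such that $a\|\vartheta^{(j)}\|_\infty\le1$ for $2\le j\le k+1$. With independent uniform signs $b_{i\xi}$, define

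$$\ell_i(z)=\ell^\circ(z)+aN^{-k-1}\sum_\xi b_{i\xi}\,\vartheta(N(z-z_\xi)).$$

The bumps have disjoint supports. Hence $0\le\ell_i''\le2$, each $\ell_i$ is $k$-regular with $L=2$, and a query depends on at most one sign.

If $\|w-w^\circ\|\le1/(6N)$, every margin stays in the linear part of its bump. For such $w$,

$$F(w)=F^\circ(w)+\langle g,w-w^\circ\rangle,\qquad g=\frac{aN^{-k}}{nN}\sum_{i,\xi}b_{i\xi}x^\xi.$$

We have $\|H^{-1}g\|\le3a/N<1/(6N)$. So $w^\circ-H^{-1}g$ is a local minimizer of the convex function $F$, and it equals $w_*$.

*The error.* Suppose that an algorithm makes at most $nN/4$ queries, and reveal to it each sign that it touches. Given its random bits and the revealed signs, the other signs remain independent and uniform. At least $nN/4$ of them have $\xi_1=1$, and for these $\|x^\xi\|^2\ge4$.

The mean squared error of the output $\hat w$ is at least the conditional variance of $w_*$. Therefore

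$$\mathbf E[F(\hat w)-F(w_*)]\ge\frac12\mathbf E\|\hat w-w_*\|^2\ge\frac1{32}\Big(\frac{aN^{-k}}{nN}\Big)^2nN=\frac{a^2}{32\,nN^{2k+1}}.$$

Take the largest $d$ for which the right side exceeds $\varepsilon$. Such a $d\ge1$ exists if $c_k$ is small, and then $2N\ge(a^2/(32n\varepsilon))^{1/(2k+1)}$. An $\varepsilon$-accurate algorithm needs more than $nN/4$ queries, which is the stated bound.

For the setting of Section 4, take $k=1$, continue $\ell^\circ$ along its tangents outside $[-6,6]$, and remove the ball constraint. The losses become $O(1)$-Lipschitz and stay convex. The function $F$ is unchanged near $w^\circ$, so the same argument applies. ∎

## E Proof of Theorem 6.2

*Preparation.* Take a Subset Sum instance with positive integers $a_1,\dots,a_s$, target $t$ and input length $b$. We first apply the standard reduction modulo a random prime.

Choose a uniformly random prime $\mathfrak p$ below a bound $2^s\,\mathrm{poly}(b)$, large enough that there are at least $100\cdot2^sb$ choices. A nonzero difference between a subset sum and $t$ has at most $b$ prime divisors. So with probability at least $0.99$, reduction modulo $\mathfrak p$ creates no false solution. Reduce the items, and try the targets $(t\bmod\mathfrak p)+j\mathfrak p$ for $0\le j<s$. We may therefore assume $t\le2^s\,\mathrm{poly}(b)$.

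Let $X=\sum_j\xi_ja_j$ for a uniform mask $\xi$, and let $\Gamma_t=\mathbf P(X\le t)$, a multiple of $2^{-s}$. The instance is solvable exactly when $\Gamma_t>\Gamma_{t-1}$. Items equal to 0 or larger than $t$ can be removed, and the instance is trivial if $t=0$ or an item equals $t$. It thus suffices to compute $\Gamma_t$ whenever $1\le a_j\le t$ for all $j$. By binary search, it suffices to compare $\Gamma_t$ with a given odd multiple $q\in(0,1)$ of $2^{-s-1}$.

*The SVM.* Put $\lambda=(1-q/4)/(t+\frac12)$, so that $\lambda\ge1/(2t)$ and $\lambda a_j\le1$. Use coordinates $0,\dots,s$, and $n=s+1$ examples with label $+1$:

$$x_0=\Big(\frac14,\frac{\lambda a_1}2,\dots,\frac{\lambda a_s}2\Big),\qquad x_j=\frac{e_j}2\quad(1\le j\le s),$$

where $e_j$ is a coordinate vector. With $\mu=1/(2n)$ we have, up to a constant,

$$nF(w)=\frac{\|w\|^2}4+\frac12\sum_{j=1}^s(1-w_j)_++\mathbf E\Big(1-\frac{\xi_0w_0}2-\lambda\sum_{j=1}^s\xi_ja_jw_j\Big)_+.$$

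Fix $w_0$ and consider the point $w_1=\dots=w_s=1$. In each coordinate $j\ge1$, the first term has derivative $1/2$, and any subgradient of the last term lies in $[-1/2,0]$. The middle term has subdifferential $[-1/2,0]^s$, so it can cancel their sum. This point is therefore optimal for every $w_0$. Consequently, the coordinate $u_*=(w_*)_0$ minimizes

$$\Psi(u)=\tfrac14u^2+\tfrac12\mathbf E(1-u/2-\lambda X)_+.$$

If $|u-q/2|<\lambda$, then $\lambda t<1-u/2<\lambda(t+1)$, and so $\Psi'(u)=\frac12(u-\Gamma_t/2)$. By convexity, $u_*-q/2$ has the sign of $\Gamma_t-q$, and

$$|u_*-q/2|\ge\min\{\lambda,|\Gamma_t-q|/2\}\ge r:=\min\{1/(2t),2^{-s-2}\}.$$

Take $\varepsilon=\mu r^2/20$. An $\varepsilon$-accurate point satisfies $\mathbf E(w_0-u_*)^2\le r^2/10$, so it gives the correct sign with probability at least $0.9$. Majority votes make all the comparisons correct with high probability. Finally, $1/\varepsilon\le4^s\,\mathrm{poly}(b)$, while $R$, $1/\mu$, the input length and the number of calls are polynomial in $b$. ∎

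## F Proof of Theorem 6.3

Abboud et al. [27] prove that under SETH, for each $\gamma>0$ there is $\gamma'>0$ such that Subset Sum with $s$ items and target $t$ has no algorithm of time $O(t^{1-\gamma}2^{\gamma's})$. Their reduction gives the same statement for randomized algorithms under randomized SETH. As in Appendix E, it suffices to compute $\Gamma_t$ when $1\le a_j\le t$.

Take one example $\tilde x=(\xi_0,\xi_1,\dots,\xi_s,1)$. This is dropout with $p=1/2$ and an intercept. Let $\beta=2s+10$, and restrict $\frac12\|w\|^2$ to the segment

$$w=\big(u,\ \beta a_1,\dots,\beta a_s,\ -\beta(t+\tfrac12)\big),\qquad|u|\le1.$$

Then $\tau=O(s^{3/2}t)$, $\kappa=O(s)$ and $\Delta=O(1)$. The margin is $z=\xi_0u+\beta(X-t-\frac12)$, so $|z|\ge\beta/2-1$.

For the logistic loss, $-\ell'(z)=1/(1+e^z)$ is thus within $e^{-s-4}$ of the indicator of $X\le t$. Hence the derivative of $F$ along the segment is within $e^{-s-4}$ of $u-\Gamma_t/2$, and the minimizer satisfies $|u_*-\Gamma_t/2|\le e^{-s-4}$.

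With $\varepsilon=4^{-s}/10^4$, an $\varepsilon$-accurate point has $|u-u_*|\le2^{-s}/10$ with probability at least $0.98$. Rounding $2u$ to the nearest multiple of $2^{-s}$ then gives $\Gamma_t$. An algorithm with the stated running time would solve Subset Sum in time $t^{1-\gamma}\,\mathrm{poly}(s,\log t)$. This contradicts the result of [27] applied with $\gamma/2$. ∎
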